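# Minimax-Optimal Producer-Side Experiments for Recommender Systems with Context-Dependent Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A producer-side experiment compares two rankers by randomizing producers and showing each consumer one merged list. Existing guarantees for counterfactual interleaving assume that the attention an item receives depends only on its position. Under the cascade model, these designs can report the best possible ranker as a loss. In this paper, an item's outcome may depend arbitrarily on the set of items above it and on the $w$ items on either side of it. The case $w=0$ contains the position-based and cascade models, and $w=n-1$ allows arbitrary dependence on a list of length $n$. We assume that bounded outcomes add across sessions, that each list has at most one item per producer, and that only producer totals are observed. For $N$ producers with baselines of size $\sigma\ge1$, and rankers that disagree on each item by fewer than $L$ spots, we prove that the minimax mean squared error over all designs and estimators has order
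$$\frac{\sigma^2(w+\log^2L)+\sigma\sqrt L}{N}$$
when $N\ge\sigma^2n^2$. The rate is for the worst platform whose busiest producer appears in at least $n$ sessions. It is attained by an explicit merging rule under which the usual treatment-minus-control readout, divided by a known constant, is exactly unbiased.

## 1. Introduction

An online recommender system distributes the attention of consumers among producers such as sellers, hosts and creators. Before launching a new ranker, a platform wants to know how these producers will be affected. The relevant metrics, such as a creator's visits or posts, often cannot be attributed to individual consumer sessions. The platform therefore randomizes producers and compares their totals. Treated and control producers compete in the same lists, so the experiment must decide how the two rankings are merged.

Counterfactual interleaving (Ha-Thuc et al., 2020; Nandy et al., 2021; Wang and Ba, 2023) places each item near the spot that it would receive if its own ranker were fully launched. Wang and Ba justify this approach when an item's outcome is its utility multiplied by a function of its spot. However, attention also depends on what the consumer has already seen. The second spot is worth little when the first item ends the search (Craswell et al., 2008; Chapelle and Zhang, 2009). An item can then receive its correct spot and still have the wrong experience.

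We ask whether a valid producer-side experiment is possible in this situation, and how many producers it requires. For the additive model of Section 3, we answer both questions up to absolute constants. Exact unbiasedness is possible without knowing or estimating the click model. When attention depends on the set of items above, the signal need only shrink by a logarithm of the list length, and this loss is unavoidable. The full error rate in the abstract is optimal even among biased estimators and among designs that know every session in advance.

The paper is organized as follows. Section 2 reviews existing methods, and Section 3 sets up the model. Section 4 identifies the principle that a valid readout must satisfy. Section 5 presents the designs and the matching lower bounds. Section 6 works through an example, and Section 7 concludes. The proofs of the theorems are in the appendices.

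## 2. Existing Methods and Their Limitations

### 2.1 Counterfactual Interleaving

Let $R_0$ and $R_1$ be the control and treatment rankings. Put $R_*(d)=R_k(d)$ when item $d$ belongs to group $k$. Two items may have the same value of $R_*$. Ha-Thuc et al. (2020) make such conflicts rare by using small groups. Nandy et al. (2021) sort by $R_*$ and show that this minimizes the squared rank error. Wang and Ba (2023) derive tie-breaking probabilities under which both groups face the same monotone attention function. When attention depends only on position, their rule guarantees that a ranker which sorts by true utility does not lose in expectation.

These guarantees concern spots. Section 6.1 gives a three-item cascade example in which every rule that preserves the order of $R_*$ rejects the unique optimal ranking.

### 2.2 Showing One Ranking per Session

A platform can avoid assumptions on attention by always displaying $R_0$ or $R_1$ intact. This is a bipartite experiment (see Harshaw et al., 2023), and one decision must then serve all $n$ producers in a list. Letting them vote gives a signal of order $n^{-1/2}$ (Section 4.2), which multiplies the required number of producers by order $n$.

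General designs and minimax bounds for network interference are developed by Kandiros et al. (2024) and Karwa and Airoldi (2026). The conflict-graph variance bound of Kandiros et al. does not vanish when all producers compete with one another. Our bounds allow such dense competition.

### 2.3 Other Related Work

Zhan et al. (2024) correct creator-side experiments using a model of the allocation algorithm. Zhu et al. (2024) study feedback between sessions, which we exclude. Habibi et al. (2025) sort lists by randomized item labels to evaluate price changes under separability assumptions on attention. Our splits use the same kind of reordering at many scales. On the consumer side, Radlinski and Craswell (2013) treat unbiased interleaving as a system of linear constraints, and Cheng et al. (2026) study sign validity under logit choice. Both use session-level responses.

Two ingredients of our construction come from elsewhere. A split is the inverse riffle shuffle (Bayer and Diaconis, 1992). Sampling one term of a telescoping sum is familiar from unbiased multilevel simulation (Rhee and Glynn, 2015).

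## 3. Notations and Concepts

### 3.1 Contexts and Outcomes

A *platform* consists of $N$ producers and finitely many sessions. Session $s$ has $n$ items from distinct producers, and we identify each item with its producer. It also has two rankings $R_0^s,R_1^s$, which are bijections from its items to the spots $1,\dots,n$. For an integer $2\le L\le n$, we assume
$$|R_0^s(d)-R_1^s(d)|<L\qquad\text{for all }s,d.$$
The choice $L=n$ imposes no restriction. Let $\Delta$ be the largest number of sessions containing any one producer. We assume $\Delta\ge n$. The index $s$ is dropped when we discuss a single session.

Let $S(d;R)$ be the set of items above $d$ in a ranking $R$. For $0\le w\le n-1$, the *context* $c(d;R)$ consists of $S(d;R)$ and the ordered list of items within $w$ spots of $d$. It determines the spot $R(d)=|S(d;R)|+1$.

**Assumption 1.** If $R$ is displayed in session $s$, item $d$ receives an outcome $U_s(d;R)\in[0,1]$ that depends on $R$ only through $c(d;R)$.

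Write $\mathcal M_w$ for this class. The outcome functions are unknown and may differ for every session and item. The class $\mathcal M_0$ contains the position-based outcomes $u(d)h(R(d))$ of Wang and Ba. It also contains the *cascade outcomes*
$$U_s(d;R)=u_{s,d}\prod_{e\in S(d;R)}\gamma_{s,e},\qquad u_{s,d},\gamma_{s,e}\in[0,1],\tag{1}$$
where $\gamma_{s,e}$ is the probability of continuing past $e$. The click models of Craswell et al. and of Chapelle and Zhang have this form. The class $\mathcal M_{n-1}$ contains all outcomes with values in $[0,1]$.

**Assumption 2.** If the rankings $R^s$ are displayed, the experimenter observes only the totals
$$Y_d=\alpha_d+\frac1\Delta\sum_{s\ni d}U_s(d;R^s).$$
The unknown baselines satisfy $N^{-1}\sum_d\alpha_d^2\le\sigma^2$, where $\sigma\ge1$.

Thus $\sigma$ compares the baseline of a metric with the part that ranking can influence.

### 3.2 Experiment Readouts and Minimax Risk

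The target is the launch effect
$$\tau=\frac1{N\Delta}\sum_s\sum_{d\in s}\big[U_s(d;R_1^s)-U_s(d;R_0^s)\big].$$

In a producer-side experiment, the labels $Z_d\in\{0,1\}$ are independent, with $\mathbb P(Z_d=k)=p_k\in(0,1)$. A *merging rule* chooses $R^s$ from the two rankings and the labels in session $s$, using fresh randomness in each session. The *readout* is
$$D=\frac1N\sum_d\Big(\frac{Z_d}{p_1}-\frac{1-Z_d}{p_0}\Big)Y_d.$$

Our lower bounds allow much more. A *design* is any joint distribution of all displayed rankings, and may depend on the entire platform. An *estimator* is any function of $Y$, the platform and the design's random choices. Define
$$\mathcal R(N,n,L,w,\sigma)=\sup_{\text{platform}}\ \inf_{\text{design},\,\hat\tau}\ \sup_{\alpha,\ U\in\mathcal M_w}\mathbb E(\hat\tau-\tau)^2.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 4. A New Design Principle

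### 4.1 Principle of Proportionality

In general, the items cannot all receive their counterfactual contexts at once. We therefore ask that all other contexts cancel from the comparison. Let $\delta_d^k$ be the point mass at $c(d;R_k)$.

**Principle (Proportionality).** There is a *signal* $\lambda>0$, common to all sessions and items, such that
$$\operatorname{Law}\big(c(d;R)\mid Z_d=1\big)-\operatorname{Law}\big(c(d;R)\mid Z_d=0\big)=\lambda(\delta_d^1-\delta_d^0).\tag{2}$$

**Lemma 1.** If (2) holds, then $\mathbb ED=\lambda\tau$ for every $U\in\mathcal M_w$. Conversely, if $\mathbb ED$ and $\tau$ have the same sign for every $U\in\mathcal M_w$ on a given platform, then (2) holds on that platform.

*Proof.* We have
$$\mathbb ED=\frac1{N\Delta}\sum_s\sum_{d\in s}\Big(\mathbb E[U_s(d;R^s)\mid Z_d=1]-\mathbb E[U_s(d;R^s)\mid Z_d=0]\Big),$$
which gives the first claim. Both $\mathbb ED$ and $\tau$ are linear in the array of outcomes indexed by session, item and context, and both vanish on constant arrays. Agreement of signs therefore extends to all real arrays. Two linear functionals with the same sign everywhere are positive multiples of each other. Comparing coefficients gives (2). ∎

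### 4.2 Moves and Signed Kernels

A *move* turns a vector of coins $\varepsilon\in\{-1,1\}^n$, one per item, into a ranking $R$. It may also use private randomness. Its *signed kernel* at $d$ is
$$\kappa_d=\mathbb E\big[\varepsilon_d\,\delta_{c(d;R)}\big],$$
computed with independent fair coins.

**Lemma 2.** Suppose that moves indexed by $t$ and real numbers $a_{t,d}$ satisfy
$$\sum_ta_{t,d}\,\kappa_{t,d}=\delta_d^1-\delta_d^0\qquad\text{for every }d.\tag{3}$$
Let $(q_t)$ be positive probabilities, and suppose that every $\theta_{t,d}=\lambda a_{t,d}/q_t$ lies in $[-1,1]$. Choose move $t$ with probability $q_t$, and draw conditionally independent coins with
$$\mathbb E[\varepsilon_d\mid Z,t]=\theta_{t,d}(Z_d-p_1).\tag{4}$$
Then (2) holds.

*Proof.* Given $t$ and $Z_d$, the other coins are independent, fair and independent of $\varepsilon_d$. Changing $Z_d$ from $0$ to $1$ changes $\mathbb P(\varepsilon_d=\pm1)$ by $\pm\theta_{t,d}/2$. The left side of (2) is therefore $\sum_tq_t\theta_{t,d}\kappa_{t,d}$. ∎

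The simplest move is a *vote*. A group of $g$ items chooses between two alternatives by the sign of the sum of its coins, with ties broken fairly. Suppose that the context of a voter $d$ has law $\pi_+$ or $\pi_-$ according to the result, and depends on the coins in no other way. Then
$$\kappa_d=\frac{\beta_g}2(\pi_+-\pi_-),\qquad \beta_g=\frac{\mathbb E|\varepsilon_1+\dots+\varepsilon_g|}{g}\ge\frac1{\sqrt{3g}}.\tag{5}$$
The bound follows from Hölder's inequality, since the sum has second moment $g$ and fourth moment at most $3g^2$.

## 5. Solution by Dyadic Splitting

### 5.1 Attention That Depends on the Set Above

Call an item *early* if its coin is $+1$ and *late* otherwise. To *split* a block of consecutive spots, list its early items first and its late items next, keeping the original order within each class.

Let $K=\lceil\log_2n\rceil$. The level-$\ell$ blocks are the sets of spots $j$ with a common value of $\lfloor(j-1)/2^\ell\rfloor$. The *dyadic split design* has three steps.

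**Step 1.** Choose one of the following $2K+1$ moves uniformly.

- Split$(k,\ell)$, for $k\in\{0,1\}$ and $1\le\ell\le K$: split every level-$\ell$ block of $R_k$.
- Bridge: list the early items in $R_0$ order, followed by the late items in $R_1$ order.

**Step 2.** For an item $d$ and $0\le\ell<K$, let $b_\ell^k=+1$ if the binary digit of $R_k(d)-1$ in place $2^\ell$ is zero, and $b_\ell^k=-1$ otherwise. Put $b_K^0=+1$ and $b_K^1=-1$. Set
$$\theta_{\mathrm{Split}(k,\ell),d}=(-1)^{k+1}\,\frac{b_{\ell-1}^k-b_\ell^k}2,\qquad\theta_{\mathrm{Bridge},d}=-1.$$

**Step 3.** Draw the coins according to (4), and display the result of the move.

**Theorem 1.** For $w=0$, any two rankings and any $p_1\in(0,1)$, the dyadic split design satisfies the Principle of Proportionality with
$$\lambda=\frac1{4\lceil\log_2n\rceil+2}.$$

The proof is given in Appendix A. The set above an early item depends only on where its block starts. The set above a late item depends only on where its block ends. Doubling a block leaves one of these endpoints unchanged, so the kernels telescope.

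### 5.2 General Contexts and Estimation Error

The full design adds three features. Buffer items protect the $w$ neighbors of each item. Reordering is confined to short pieces of the list. On large blocks, the coins follow the labels more weakly, which limits the noise that producers impose on one another.

**Theorem 2.** Let $2\le L\le n$, $0\le w\le n-1$, $\sigma\ge1$ and $p_1\in(0,1)$. The merging rule of Appendix B, which takes these parameters as inputs, has the following properties.

1. It satisfies the Principle of Proportionality with a known signal such that
$$1/\lambda\lesssim\sqrt w+\log L+(L/\sigma^2)^{1/4}.$$
2. It displays every item within $8L+48(w+1)$ spots of its control position. If the two rankings of a session coincide, it displays that ranking.
3. On every platform of Section 3.1, under Assumptions 1 and 2, the estimator $\hat\tau=D/\lambda$ is unbiased and
$$\mathbb E(\hat\tau-\tau)^2\le\frac{7\sigma^2}{p_0p_1\lambda^2N}.$$

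The rule needs no information about other sessions. A wrong value of $\sigma$ affects only its variance.

### 5.3 Optimality

Our main result shows that, with $p_1=1/2$, this rule is minimax optimal up to a constant.

**Theorem 3.** Under Assumptions 1 and 2, let $2\le L\le n$, $0\le w\le n-1$, $\sigma\ge1$ and $N\ge\sigma^2n^2$. Then
$$\mathcal R(N,n,L,w,\sigma)\asymp\frac{\sigma^2(w+\log^2L)+\sigma\sqrt L}{N}.$$

The proof is given in Appendix C. Each term has its own cause. The term $\sigma^2w$ arises because $w+1$ neighboring items can be forced to share one outcome. The term $\sigma^2\log^2L$ arises because an effect can be spread evenly over $\log L$ scales of disorder. The term $\sigma\sqrt L$ comes from rare producers who often end a consumer's search. A design that separates treated from control items more sharply gains signal linearly, but amplifies chance imbalances among these producers quadratically.

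Knowing that consumers follow the cascade model does not remove these costs.

**Theorem 4.** Let $L=n\ge2$.

1. If $N\ge16^n\sigma^2n^2$, the minimax risk restricted to the cascade outcomes (1) still has order $(\sigma^2\log^2n+\sigma\sqrt n)/N$.
2. Let $p_1=1/2$, and let $R_1$ reverse $R_0$ in every session. A merging rule with $\mathbb ED=\lambda\tau$ for all cascade outcomes must have $\lambda\le216/\log n$.

The proof is given in Appendix D. Part 2 shows that the signal in Theorem 1 has the best possible order.

## 6. Examples

### 6.1 Counterfactual Interleaving Rejects the Best Ranker

Let $R_0=(x,y,z)$ and $R_1=(z,y,x)$. In (1), take
$$(u_x,u_y,u_z)=(\tfrac12,1,\tfrac14),\qquad(\gamma_x,\gamma_y,\gamma_z)=(0,0,1).$$
The total outcome is $1/2$ under $R_0$. It is $5/4$ under $R_1$, which is the unique best ranking.

Consider any rule that preserves the order of $R_*$. Item $x$ is above $y$ exactly when $x$ is in control, so its treatment-minus-control difference is $-1/2$. The outcome of $y$ is $Z_x$, so its difference is zero. The difference for $z$ is at most $1/4$. The expected total readout is therefore at most $-1/4$, while the true total effect is $+3/4$. This holds for every traffic split and every tie-breaking rule.

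### 6.2 The Dyadic Split Design

For the same example, $K=2$ and $\lambda=1/10$. Each entry below gives $\theta_{t,d}$, followed by the item's examination probability when early minus that when late.

| Item | Split(0,1) | Split(0,2) | Split(1,1) | Split(1,2) | Bridge | Sum of products |
|---|---|---|---|---|---|---|
| $x$ | $0,\ \frac12$ | $0,\ \frac12$ | $1,\ 0$ | $0,\ \frac12$ | $-1,\ 1$ | $-1$ |
| $y$ | $1,\ \frac12$ | $0,\ \frac12$ | $-1,\ 0$ | $1,\ \frac12$ | $-1,\ 0$ | $1$ |
| $z$ | $-1,\ 0$ | $1,\ \frac14$ | $0,\ \frac12$ | $1,\ \frac34$ | $-1,\ 0$ | $1$ |

The last column equals each item's true change in examination probability. After division by $\lambda$, the expected total readout is $-\frac12+1+\frac14=\frac34$.

## 7. Conclusions

Producer-side experiments do not require position-based attention. In the additive model, dyadic splitting makes the usual readout exactly proportional to the launch effect. Its local version attains the minimax error at every context depth $w$.

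The results do not cover nonlinear responses to total exposure, feedback between sessions, or several items from one producer in a list. The lower bounds assume that only producer totals are available, and session-level logs may help. We have not optimized constants, and for short lists a single vote has a larger signal than dyadic splitting. Finally, the design reorders some pairs on which both rankers agree. Theorem 2 bounds the resulting displacement, but does not minimize its cost to consumers.

## Appendix A. Proof of Theorem 1

Fix $d$ and $k$, and put $j=R_k(d)$. Let $X$ be the set of early items other than $d$. If the block $(l,r]$ containing $j$ is split, the set above $d$ becomes
$$\begin{cases}\{e:R_k(e)\le l\}\cup\{e\in X:l<R_k(e)<j\},&d\text{ early},\\[2pt]\{e:R_k(e)<j\}\cup\{e\in X:j<R_k(e)\le r\},&d\text{ late}.\end{cases}\tag{6}$$

Let $E_\ell^k$ and $F_\ell^k$ be the early and late laws of the context at level $\ell$, with fair coins. The signed kernel and the average law are
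$$\kappa_\ell^k=\tfrac12(E_\ell^k-F_\ell^k),\qquad M_\ell^k=\tfrac12(E_\ell^k+F_\ell^k).$$
Level-zero blocks are singletons, so $M_0^k=\delta_d^k$ and $\kappa_0^k=0$.

Let $\ell<K$. If $b_\ell^k=+1$, the blocks of $d$ at levels $\ell$ and $\ell+1$ start at the same spot. Then (6) gives $E_\ell^k=E_{\ell+1}^k$. If $b_\ell^k=-1$, they end at the same spot, and $F_\ell^k=F_{\ell+1}^k$. In either case,
$$M_\ell^k-M_{\ell+1}^k=b_\ell^k(\kappa_{\ell+1}^k-\kappa_\ell^k).\tag{7}$$

Regard the bridge as level $K+1$ for both rankers. Under the bridge, an early $d$ has $X\cap S(d;R_0)$ above it, and a late $d$ has $X\cup S(d;R_1)$ above it. These sets have laws $E_K^0$ and $F_K^1$. Hence (7) also holds at $\ell=K$, with $b_K^0=+1$ and $b_K^1=-1$. Since $M_{K+1}^0=M_{K+1}^1$, summation gives
$$M_0^1-M_0^0=\sum_{k=0}^1(-1)^{k+1}\sum_{\ell=0}^Kb_\ell^k(\kappa_{\ell+1}^k-\kappa_\ell^k).\tag{8}$$

The coefficient of Split$(k,\ell)$ is $(-1)^{k+1}(b_{\ell-1}^k-b_\ell^k)$, and that of the bridge is $-2$. Thus (3) holds with $a_{t,d}=2\theta_{t,d}$. Apply Lemma 2 with $q_t=1/(2K+1)$. ∎

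## Appendix B. Proof of Theorem 2

If $R_0=R_1$, display this ranking. Then (2) holds trivially. Otherwise, use the construction below.

### B.1 Construction

Put $m=12(w+1)$ and $P=8L+4m$. In this appendix, $K$ is the least integer with $m2^K\ge P+m$.

An *end item* lies in the first $m$ or last $m$ spots of $R_0$ or $R_1$. There are at most $4m$ end items. In the *end vote*, they vote between displaying $R_1$ (on a positive result) and $R_0$.

The other moves are organized into 24 *frames* $(o,o_0,o_1,i)\in\{0,1\}^3\times\mathbb Z_3$. A frame determines pieces, blocks and colors.

*Pieces.* Cut the list after every spot congruent to $oP/2$ modulo $P$. Assign each item to the piece containing its $R_0$ spot. Let $R_0'=R_0$, and obtain $R_1'$ by sorting each piece according to $R_1$.

*Blocks.* Within a piece $(l,r]$, the level-$\ell$ blocks of $R_k'$ are the sets of spots $j$ with a common value of
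$$\Big\lfloor\frac{j-l-1+o_km/2}{m2^\ell}\Big\rfloor,\qquad0\le\ell\le K.$$
Level-zero blocks are called *cells*. The level-$K$ block is the whole piece.

*Colors.* Divide each of $R_0'$ and $R_1'$ into consecutive triples, the last possibly incomplete. Form a bipartite multigraph in which each item joins its two triples. König's theorem (1916) states that a bipartite multigraph of maximum degree at most three has a proper three-edge-coloring. Fix such a coloring for each $o$. Every complete triple then contains all three colors. In the frame, items of color $i+1$ are always early, and items of color $i+2$ are always late. Items of color $i$ follow their coins.

Each frame has the following moves.

- Split$(k,\ell)$, for $0\le\ell\le K$: split every level-$\ell$ block of $R_k'$.
- Bridge: in every piece, list the early items in $R_0'$ order and then the late items in $R_1'$ order.
- Vote$(k)$: all items in each cell of $R_k'$ vote with their coins. On a positive result, leave the cell unchanged. Otherwise split it, using fresh private fair coins for its items of color $i$.

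**Lemma 3.** Every item $d$ that is not an end item has a frame in which it has color $i$ and, for $k=0,1$:

- (a) $c(d;R_k')=c(d;R_k)$;
- (b) its cell in $R_k'$ contains at least $w$ always-early and $w$ always-late items on each side of $d$.

*Proof.* Choose $o$ so that $R_0(d)$ is at distance at least $P/4=2L+m$ from every cut. Let $(l,r]$ be its piece.

Consider a spot $j\in[l+L,r-L]$, dropping the lower restriction if $l=0$ and the upper restriction if $r=n$. Under $R_1$, all items of earlier pieces are above $j$, and all items of later pieces are below it. So $R_1$ and $R_1'$ have the same item at $j$ and the same set above it. All spots within $w$ of $R_1(d)$ are of this kind, which proves (a). Moreover, $d$ has at least $m-1$ spots of its piece on each side in both $R_k'$.

Choose $o_k$ so that $R_k'(d)$ is at distance at least $m/4$ from every cut between cells. Its cell then has at least $m/4-1=3w+2$ spots on each side of $d$. Any $3w+2$ consecutive spots contain $w$ complete triples. Taking $i$ to be the color of $d$ proves (b). ∎

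### B.2 Proportionality and Displacement

For an end item, (5) gives (3) using the end vote alone. Assign every other item $d$ to one frame from Lemma 3, and give it coefficient zero in all other moves.

Suppose that $d$ is early in Split$(k,\ell)$ of its frame. Its $w$ neighbors on each side are the nearest early items in $R_k'$. By (b), these lie in its cell and do not depend on $\ell$. The same holds with late items when $d$ is late. In the bridge, an early $d$ has the same context as in Split$(0,K)$, and a late $d$ has the same context as in Split$(1,K)$.

For $\ell<K$, put $b_\ell^k=+1$ if the blocks of $d$ at levels $\ell$ and $\ell+1$ start at the same spot. Otherwise they end at the same spot, and we put $b_\ell^k=-1$. Keep $b_K^0=+1$ and $b_K^1=-1$. By (6) and the preceding paragraph, (7) and (8) hold for the full contexts.

In Vote$(k)$, the context of $d$ has law $\delta_d^k$ if its cell is left unchanged, and law $M_0^k$ otherwise. If the cell has $g\le m$ items, (5) gives
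$$\delta_d^k-M_0^k=\frac2{\beta_g}\,\kappa_{\mathrm{Vote}(k),d}.$$
Together with (8), this proves (3). The coefficients satisfy $|a_{t,d}|\le A_t$, where $A_t=2$ for splits and bridges, and $A_t=7\sqrt m$ for all votes.

Put $B_t=m2^\ell$ for a level-$\ell$ split and $B_t=m2^K$ for a bridge. For these moves, let
$$\mu_t=\min\{1,(\sigma^2/B_t)^{1/4}\}.$$
For votes, let $\mu_t=1$. Apply Lemma 2 with
$$\frac1\lambda=\sum_t\frac{A_t}{\mu_t},\qquad q_t=\frac{\lambda A_t}{\mu_t}.$$
Then $|\theta_{t,d}|\le\mu_t$, and $\lambda$ depends only on $L,w,\sigma$. Summing the geometric series gives
$$1/\lambda\lesssim\sqrt m+K+(m2^K/\sigma^2)^{1/4}.$$
Since $K\lesssim\log L$ and $m2^K\lesssim L+m$, part 1 follows.

The end vote displays $R_0$ or $R_1$. Every other move keeps each item in its piece. This proves part 2.

### B.3 Variance

We use a standard inequality. Suppose that $X_1,\dots,X_r$ are functions of independent random variables, and that each variable enters at most $k$ of them. Then
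$$\operatorname{Var}\Big(\sum_jX_j\Big)\le k\sum_j\operatorname{Var}X_j.\tag{9}$$
Indeed, each nonconstant component of the Hoeffding decomposition occurs in at most $k$ summands, so Cauchy–Schwarz applies component by component. See O'Donnell (2014) for this decomposition and the Fourier expansions below.

Put $\nu=\sqrt{p_0p_1}$ and $\chi_d=(Z_d-p_1)/\nu$. For one session, define
$$T_s=\sum_d\chi_dU_s(d;R^s),\qquad G_s=\mathbb E[T_s\mid Z].$$
We claim that
$$\operatorname{sd}(G_s)\le\tfrac54\sigma\sqrt n.\tag{10}$$
This is immediate if $R_0=R_1$. Otherwise, by the triangle inequality, it suffices to prove it for a fixed move $t$.

Let $\rho_d=\nu\theta_{t,d}$, so that $|\rho_d|\le\mu_t/2$. For a function $f(\varepsilon)=\sum_I\hat f(I)\prod_{e\in I}\varepsilon_e$, equation (4) gives
$$\mathcal Tf:=\mathbb E[f\mid Z]=\sum_I\hat f(I)\prod_{e\in I}\rho_e\chi_e.$$
The products $\prod_{e\in I}\chi_e$ are orthonormal.

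Write $\mathbb E[U_s(d;R^s)\mid\varepsilon]=f_d+\varepsilon_dg_d$, where $f_d,g_d$ do not involve $\varepsilon_d$ and $|g_d|\le1/2$. Since $\chi_d^2=1+(p_0-p_1)\chi_d/\nu$,
$$G_s=\sum_d\chi_d\,\mathcal T\tilde f_d+\sum_d\rho_d\,\mathcal Tg_d,\qquad\tilde f_d=f_d+\theta_{t,d}(p_0-p_1)g_d\in[0,1].\tag{11}$$
By Cauchy–Schwarz on each Fourier coefficient, the first sum has second moment at most
$$\sum_d\sum_{I\not\ni d}(|I|+1)4^{-|I|}\,\widehat{\tilde f_d}(I)^2\le n.$$

In the second sum, only items with $\theta_{t,d}\ne0$ contribute. Each of their outcomes depends only on the coins in the item's own block or voting group. Different blocks or groups therefore contribute independently.

For a split or bridge, $\operatorname{sd}(\mathcal Tg_d)\le\mu_t/4$. Blocks have at most $B_t$ items, so the second sum has variance at most
$$nB_t\mu_t^4/64\le n\sigma^2/64.$$

For a vote, let $V\in\{-1,0,1\}$ be the sign of the coin sum in a group of size $g$. The expected outcome of a contributing item is a constant plus $y_dV$, where $|y_d|\le1/2$. By Cauchy–Schwarz, the group's contribution has second moment at most
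$$\sum_I4^{-|I|}\Big(\sum_{d\notin I}\rho_dy_d\hat V(I\cup\{d\})\Big)^2\le\frac g{16}\sum_J|J|\,4^{1-|J|}\hat V(J)^2\le\frac g{16}.$$
In either case, the second sum in (11) has standard deviation at most $\sigma\sqrt n/4$. This proves (10).

Finally,
$$N\nu D=\sum_d\chi_d\alpha_d+\frac1\Delta\sum_sT_s.$$
There are at most $N\Delta/n$ sessions. By (9) and (10), the conditional expectation of this expression given $Z$ has standard deviation at most $(1+\frac54)\sigma\sqrt N$. Given $Z$, the sessions are independent, and $\mathbb ET_s^2\le n^2$. The expected conditional variance is thus at most $Nn/\Delta\le N$. The total variance is at most $7\sigma^2N$. Part 3 follows from Lemma 1. ∎

## Appendix C. Proof of Theorem 3

The upper bound is Theorem 2 with $p_1=1/2$. We prove a lower bound for each of the three terms.

### C.1 A Common Reduction

Take one session for every ordered $n$-tuple of distinct producers, with $R_0$ given by the tuple. Given $2\le g\le n$, divide the first $g\lfloor n/g\rfloor$ items of $R_0$ into consecutive groups of size $g$. Call each group in each session a *unit*. The ranking $R_1$ will permute items within units. All remaining items have outcome zero.

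Every producer belongs to $\phi\Delta$ units, where $\phi=g\lfloor n/g\rfloor/n\ge1/2$. Divide $Y$ and $\tau$ by $\phi$. At a cost of at most a factor four in risk, we may assume
$$Y=\alpha+\overline U,\qquad|\alpha_d|\le\sigma,$$
where a bar averages over the units containing each producer. The target is now the average effect over all items of all units.

Let $\mathbb E_u$ denote the average over units. A random unit is a uniformly random ordered $g$-tuple. For any array $X_u(d)$ and any $v\in\mathbb R^N$,
$$\langle v,\overline X\rangle=\frac Ng\,\mathbb E_u\sum_{d\in u}v_dX_u(d).\tag{12}$$

We use priors independent of the design and condition on all its random choices. The displayed rankings are then fixed but arbitrary.

Let $\varphi_b(x)=b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$. The derivative of $\sqrt{\varphi_b}$ has squared $L^2$ norm $\pi^2/4b^2$, so
$$\int\Big(\sqrt{\varphi_b(x-z)}-\sqrt{\varphi_b(x)}\Big)^2dx\le\frac{\pi^2z^2}{4b^2}.$$
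Squared Hellinger distance is subadditive over products and bounds squared total variation. Shifting independent variables with densities $\varphi_{b_j}$ by amounts $z_j$ therefore changes the law of any function of them by
$$\mathrm{TV}^2\le\frac{\pi^2}4\sum_j\frac{z_j^2}{b_j^2}.\tag{13}$$
Throughout, take $\alpha_d=\xi_0+\xi_d$, where $\xi_0,\dots,\xi_N$ are independent with density $\varphi_{\sigma/2}$.

We also use Le Cam's inequality (see Tsybakov, 2009). If two priors fix values of $\tau$ that differ by $z$, every estimator has average squared error at least $z^2(1-\mathrm{TV})/4$, where TV is the distance between the two laws of the data.

**Lemma 4.** Let $W\ge\sigma/\sqrt N$. Suppose that $U\in\mathcal M_w$ has effect at least $1/6$, and that
$$\mathbb E_u\sum_{d\in u}v_dU_u(d)\le gW$$
for all displayed rankings and all $v$ with $\sum_dv_d=0$ and $\|v\|^2=N$. Then $\mathcal R\gtrsim\sigma^2/(NW^2)$.

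*Proof.* Put $f=\overline U$, and let $f_*\in[0,1]$ be the mean of its entries. By (12), $\|f-f_*\mathbf1\|\le W\sqrt N$. Compare the outcomes $0$ and $tU$, where $t=\sigma/(10W\sqrt N)\le1$. The second law of the data is obtained from the first by shifting $\xi_0$ by $tf_*$ and each $\xi_d$ by $t(f_d-f_*)$. By (13),
$$\mathrm{TV}^2\le\pi^2t^2(1+NW^2)/\sigma^2<1/4.$$
The effects differ by at least $t/6$, so Le Cam's inequality applies. ∎

For $v$ as in Lemma 4, the values in a random unit are sampled without replacement from a population of mean zero and variance one. The sum over any $j$ specified places therefore has second moment at most $j$.

### C.2 The Term $\sigma^2w$

Let $w\ge1$ and $g=w+1$. Let $R_1$ exchange the first two items of every unit. Set $U_u(d;R)=1$ if all items of $u$ occupy their $R_1$ spots, and zero otherwise.

This outcome belongs to $\mathcal M_w$. The context determines the spot of $d$, and if that spot is $R_1(d)$, the context displays all spots of the unit. The effect is one. All items in a unit share one outcome, so
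$$\mathbb E_u\sum_{d\in u}v_dU_u(d)\le\mathbb E_u\Big|\sum_{d\in u}v_d\Big|\le\sqrt g.$$
Lemma 4 with $W=g^{-1/2}$ gives $\mathcal R\gtrsim\sigma^2w/N$.

### C.3 The Term $\sigma^2\log^2L$

For $S\subseteq\{1,\dots,g\}$, define
$$x(S)=1+\#\{e\in S:e>|S|\},\qquad h(S)=\frac{\log x(S)}{\log g}\in[0,1].\tag{14}$$

**Lemma 5.** Suppose that random variables $v_1,\dots,v_g$ satisfy $\mathbb E(\sum_{d\in I}v_d)^2\le|I|$ for every interval $I$. Then
$$\mathbb E\max_R\sum_{d=1}^gv_d\,h(S(d;R))\le\frac{18g}{\log g}.$$

*Proof.* Fix $R$, and let $x_j=1+\#\{e:R(e)<j\le e\}$. Then $x(S(d;R))=x_{R(d)}$ and $|x_{j+1}-x_j|\le1$. Decompose
$$\sum_dv_d\log x_{R(d)}=\sum_dv_d\log\frac{x_{R(d)}}{x_d}+\sum_jv_j\log x_j.\tag{15}$$

For the first sum, let $I_d$ be the integer interval with endpoints $d$ and $R(d)$. Let $x_d^-$ and $x_d^+$ be the smaller and larger of $x_d$ and $x_{R(d)}$. Exactly $2(x_j-1)$ of these intervals contain both $j-1$ and $j$, and at most two start at $j$. So at most $2x_j$ of them contain $j$.

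If $j\in I_d$ and $x_d^-\le y$, then $I_d$ contains the nearest spot $j'\le j$ with $x_{j'}\le y$, or the nearest such spot $j'\ge j$. There are at most $4y$ such items $d$. Integrating this count against $dy/y$ over $(0,x_j)$ gives
$$\sum_{d:\,j\in I_d}\log_+(x_j/x_d^-)\le4x_j.\tag{16}$$

The sequence $(x_j)$ takes every integer value from $x_d^-$ to $x_d^+$ on $I_d$. Hence
$$\sum_{j\in I_d}\frac{\log_+(x_j/x_d^-)}{x_j}\ge\int_{x_d^-}^{x_d^+}\frac{\log(y/x_d^-)}{2y}\,dy=\frac14\log^2\frac{x_d^+}{x_d^-}.$$
Summing over $d$ and using (16) yields $\sum_d\log^2(x_{R(d)}/x_d)\le16g$. The first sum in (15) is thus at most $4\sqrt g\,\|v\|$ for every $R$. This bound has expectation at most $4g$.

For the second sum, write
$$\log x=\sum_{k\ge0:\,2^k\le g}\psi_k(x),\qquad\psi_k(x)=\log\min\{2,\max\{1,x/2^k\}\}.$$
The sequence $\psi_k(x_j)$ lies in $[0,1]$ and changes by at most $2^{-k}$ at each step. Divide the spots into at most $2g/2^k$ intervals of length at most $2^k$. On one interval, let $V_1,\dots,V_r$ be the partial sums of the $v_j$. Summation by parts gives
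$$\Big|\sum_jv_j\psi_k(x_j)\Big|\le|V_r|+2^{-k}\sum_{j<r}|V_j|.$$
The right side does not depend on $R$, and its expectation is at most $2\cdot2^{k/2}$. The total contribution is at most $4g\sum_{k\ge0}2^{-k/2}<14g$. ∎

Now take $g=L$ and let $R_1$ reverse every unit. Label the items of each unit $1,\dots,g$ in $R_0$ order. Give item $d$ the outcome $h(S)$, where $S$ is the set of members of its unit above it. This outcome belongs to $\mathcal M_0$.

Under $R_0$, every outcome is zero. Under $R_1$, an item with $j$ members above it has $x=1+\min(j,g-j)$. At least $g/3$ values of $j$ lie in $[g/4,3g/4]$, and for these $x\ge1+g/4\ge\sqrt g$. The effect is therefore at least $1/6$. Lemmas 4 and 5, with $W=18/\log L$, give $\mathcal R\gtrsim\sigma^2\log^2L/N$.

### C.4 The Term $\sigma\sqrt L$

For $L=2$, this term is covered by Section C.3. Let $g=L\ge3$. Let $R_1$ exchange the first item $a$ and the last item $a'$ of each unit. Write $B$ for the other $g-2$ items.

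*The prior.* Declare each producer a *hub* independently with probability $1/g$, and let $H$ be the set of hubs. Draw independent variables $\eta_e$ with density $\varphi_{1/2}$. Items $a$ and $a'$ have outcome zero. An item of $B$ receives the product of $\gamma_e$ over the members $e$ of its unit above it, according to the following cases. Unspecified continuation probabilities equal one.

- If $B$ has no hub, set $\gamma_a=1-t$, where $t\in[0,1]$.
- If $B$ has exactly one hub $e$, set $\gamma_a=\gamma_{a'}=1/2$ and $\gamma_e=1/2+\eta_e$.
- If $B$ has several hubs, set all outcomes in the unit to zero instead.

Only units of the first kind contribute to the effect. Thus $\tau=t\,k(H)$, where $0\le k(H)\le1$ and
$$\mathbb Ek(H)=\frac{g-2}g\,\pi_0\ge\frac19,\qquad\pi_0=(1-1/g)^{g-2}.$$
We reveal $H$ to the estimator and compare $t=0$ with a small positive $t$.

Let $\psi(d)=2^{-j}$ when exactly $j$ of the items $a,a'$ are displayed above $d$. Averaging over units containing $d$, define
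$$f_d=\operatorname{avg}\,\mathbf1\{d\in B,\ a\text{ above }d\},\qquad Q_{de}=\operatorname{avg}\,\psi(d)\,\mathbf1\{d,e\in B,\ e\text{ above }d\}.$$
Define $f^H$ and $Q^H$ by inserting the additional indicators $\mathbf1\{B\cap H=\varnothing\}$ and $\mathbf1\{B\cap H=\{e\}\}$, respectively. Then
$$Y=\alpha+y^H-tf^H+Q^H\eta,\tag{17}$$
where $y^H$ does not depend on $t$ or $\eta$.

*Signal forces interference.* Let $P_1=B$. Let $P_2,P_3,P_4$ be the members of $B$ displayed above $a$, above $a'$, and above both. These sets are initial segments of $B$ in the displayed order, and $\psi(d)=\frac14\sum_r\mathbf1\{d\in P_r\}$ for $d\in B$. Write $v(P)=\sum_{d\in P}v_d$. For every $v\in\mathbb R^N$, (12) gives
$$\langle v,f\rangle=\frac Ng\,\mathbb E_u[v(P_1)-v(P_2)],\qquad v^\top Qv=\frac N{8g}\,\mathbb E_u\sum_{r=1}^4\Big[v(P_r)^2-\sum_{d\in P_r}v_d^2\Big].$$
Use $v(P_1)^2+v(P_2)^2\ge\frac12(v(P_1)-v(P_2))^2$ and Jensen's inequality to obtain
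$$v^\top Qv\ge\frac g{16N}\langle v,f\rangle^2-\frac12\|v\|^2.\tag{18}$$

Now take $v=(\sigma^2I+QQ^\top/g)^{-1}f$, and put
$$J=\langle v,f\rangle=\sigma^2\|v\|^2+\|Q^\top v\|^2/g.$$
Both $\|v\|\,\|Q^\top v\|$ and $\frac12\|v\|^2$ are at most $\sqrt g\,J/(2\sigma)$. Therefore (18) implies
$$J\le\frac{16N}{\sigma\sqrt g}.\tag{19}$$

*Hiding the signal.* Put $z=(1-1/g)Q^\top v$ and $r=f^H-Q^Hz$. The vector $z$ does not depend on $H$, and $\|z\|^2\le gJ$. Columns of $Q^H$ outside $H$ vanish. By (17), changing $0$ to $t$ is equivalent to shifting each $\xi_d$ by $-tr_d$ and each $\eta_e$ with $e\in H$ by $-tz_e$. Conditional on $H$, (13) gives
$$\mathrm{TV}_H^2\le\pi^2t^2\Big(\frac{\|r\|^2}{\sigma^2}+\sum_{e\in H}z_e^2\Big).\tag{20}$$
The last sum has expectation at most $J$. Also,
$$\mathbb Er=\pi_0\big(f-QQ^\top v/g\big)=\pi_0\sigma^2v.$$

If $d\in H$, then $r_d=0$. Given $d\notin H$, the variable $r_d$ is an average over the units $u$ containing $d$. The term for $u$ depends only on the hub indicators in $u\setminus\{d\}$, and has second moment at most $1+g^{-1}\sum_{e\in u\setminus\{d\}}z_e^2$. Each other producer belongs to a fraction $(g-1)/(N-1)\le g/N$ of these units. By (9),
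$$\operatorname{Var}(r_d\mid d\notin H)\le\frac gN\Big(1+\frac{\|z\|^2}N\Big).$$
Since $\pi_0^2\le1-1/g$ and $N\ge g^2$,
$$\mathbb E\|r\|^2\le\frac{\|\mathbb Er\|^2}{1-1/g}+g+\frac{g^2J}N\le\sigma^2J+g+J.$$

Combining this with (19), (20) and $N\ge\sigma^2g^2$ gives
$$\mathbb E\,\mathrm{TV}_H^2\le\pi^2t^2(3J+g)\le\frac{49\pi^2t^2N}{\sigma\sqrt g}.$$
Choose $t^2=c_0\sigma\sqrt g/N$. For a sufficiently small absolute constant $c_0$, we have $t\le1$ and $\mathbb E\,\mathrm{TV}_H\le1/200$. Le Cam's inequality, applied conditionally on $H$, bounds the risk below by
$$\frac{t^2}4\,\mathbb E\big[k(H)^2(1-\mathrm{TV}_H)\big]\ge\frac{t^2}4\Big(\frac1{81}-\frac1{200}\Big)\gtrsim\frac{\sigma\sqrt L}N.$$

The largest of the three lower bounds is at least one third of their sum. This proves Theorem 3. ∎

## Appendix D. Proof of Theorem 4

Take $h$ from (14) with $g=n$. For $A\subseteq\{1,\dots,n\}$, define
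$$\omega(A)=\sum_{S\supseteq A}(-1)^{|S\setminus A|}h(S).$$
Möbius inversion gives
$$h(S)=\sum_A\omega(A)\,\mathbf1\{S\subseteq A\},\qquad|\omega(A)|\le2^n,\qquad\sum_A\omega(A)=h(\varnothing)=0.\tag{21}$$
Each function $\mathbf1\{S\subseteq A\}$ is a cascade outcome, with $u=1$ and $\gamma_e=\mathbf1\{e\in A\}$.

*Part 1.* The upper bound follows from Theorem 2. When $L=n$, Section C.4 uses only cascade outcomes. It remains to transfer the bound of Section C.3.

Use the platform of that section, with every session repeated equally often. Independently for each session, draw $A$ with probability $2^{-n}+t\omega(A)$ and use the corresponding cascade outcome. By (21), these are probabilities when $0\le t\le4^{-n}$, and the mean outcome is $2^{-|S|}+th(S)$.

The proof of Lemma 4 compares $t=0$ with $t=\sigma\log n/(180\sqrt N)$, which is at most $4^{-n}$ by assumption. The known common term $2^{-|S|}$ does not affect that comparison.

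For fixed displayed rankings, the draws of $A$ perturb each $Y_d$, and also $\tau$, by a centered variable of variance at most $1/\Delta$. By (13), they change the law of the data by at most $\pi\sqrt{N/\Delta}/\sigma$ in total variation. Replacing $\tau$ by its mean changes any root mean squared error by at most $\Delta^{-1/2}$. Both errors tend to zero, uniformly over designs, as the number of repetitions grows. The lower bound of order $\sigma^2\log^2n/N$ therefore persists.

*Part 2.* By (21) and linearity, $\mathbb ED=\lambda\tau$ also holds for the outcome $h$. Apply Lemma 5 in each session with $v_d=2Z_d-1$. The session contributes at most $36n/\log n$ to $N\Delta\,\mathbb ED$. By Section C.3, it contributes at least $n/6$ to $N\Delta\tau$. Hence $\lambda\le216/\log n$. ∎
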